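# The Size of the Input Iterates in Discounted Programs with Finitely Many Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I^{(T)}(v)$ be the least capital from which the reward $v$ can be earned in $T$ periods, when consumption is chosen from a finite menu, savings grow by a factor $\gamma>1$, and rewards are discounted by $\delta\in(0,1)$. We ask how fast the number $N_T$ of steps of this function grows. If $\gamma\delta\ne1$, then $N_T\le\min\{\gamma,1/\delta\}^{T+o(T)}$ for every fixed menu, however large. The same bound holds for the Pareto sets of any finite deterministic bicriteria program with unequal discount factors $1/\gamma$ and $\delta$ (Theorem 3.1). For consumption programs with $\gamma\delta\ne1$, the growth rate determines the Hausdorff dimensions of the sets of optimal inputs and optimal values (Theorem 3.2), and it equals $\min\{\gamma,1/\delta\}$ whenever this number is at most 2 (Theorem 3.3). An example shows that the bound fails when $\gamma\delta=1$.

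**Key Words.** Inverse dynamic programming, input iteration, Pareto sets, unequal discount factors, entropy, Hausdorff dimension.

## 1. Introduction

A dynamic program may be solved for the best value $V(x)$ obtainable from an input $x$, or for the least input $I(v)$ that secures a value $v$. Ben-Israel and Flåm (Ref. 1), following Iwamoto (Ref. 2), obtain $I$ as the limit of *input iterates* $I^{(T)}$. They observe that the iteration can be cumbersome, and they carry it out for a consumption program in which every iterate is a power function. If consumption in that program is confined to a finite menu, the iterates are step functions, and two questions arise.

**(S) Size Problem.** How fast does the number $N_T$ of steps of $I^{(T)}$ grow?

**(R) Range Problem.** How large are the sets on which $V$ and $I$ invert each other?

The steps are the Pareto optima of a knapsack problem, and the iteration is a stationary form of the Nemhauser–Ullmann algorithm (Ref. 3). Every plan can be Pareto optimal, even in a stationary program with one common discount factor (Ref. 4). Counting the possible costs gives $N_T=O(\gamma^T)$ if the growth factor $\gamma$ and the controls are integers, but only $O(21^T)$ if $\gamma=21/20$. Smoothed analysis (Refs. 5 and 6) gives more. With two controls, and the cost of each period independently perturbed within an interval of length $\gamma^{-T}$, the expected count is $O(T^2\gamma^T)$; see Ref. 6, Theorem 7. This says nothing about the unperturbed program.

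For unequal discount factors, Ref. 7 studies whether a given pair of values is achievable. The closest result on (R) is that of Salonen and Vartiainen (Ref. 8): the Pareto frontier of a repeated allocation between two unequally patient agents is everywhere discontinuous. We know of no earlier determination of the growth rate or of the dimensions.

We show that the exponent of smoothed analysis holds without any perturbation, for all real data, provided that the interest rate differs from the discount rate. If the smaller of the two rates is at most 100 percent, then $N_T$ grows at exactly that rate, whatever the menu and the rewards. The answer to (R) comes from the same argument.

The difficulty is that different plans can have extremely close costs. This also arises for self-similar measures, where it is handled under exponential separation in Refs. 9 and 10, and for independent digits without separation in Refs. 11 and 12. Two of our ingredients have counterparts in those last papers. Lemma 3.1 is a variant of their entropy estimates (Ref. 11, Lemma 3.2; Ref. 12, Theorem 1.3), and they also bring blocks of different lengths to a common scale. The controls of an efficient plan are not independent, however, and we assume no separation. The new ingredient is an exchange argument that needs neither.

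Section 2 sets up the model. Section 3 contains the exchange argument (Proposition 3.2), the upper bound (Theorem 3.1), the dimension formula (Theorem 3.2), and the exact rate (Theorem 3.3). Section 4 returns to the example of Ref. 1 and treats equal rates.

## 2. Model

A consumer with capital $x_t\ge0$ selects $u_t\in\mathbf U\cap[0,x_t]$, earns $\delta^tr(u_t)$, and moves to
$$x_{t+1}=\gamma(x_t-u_t).$$

**Assumption 2.1. Finite Menu.** The set $\mathbf U\subset[0,\infty)$ is finite, contains $0$, and has largest element $\bar u>0$. The function $r$ is strictly increasing, with $r(0)=0$. Also, $\gamma>1$ and $0<\delta<1$.

A *plan* is a finite or infinite sequence $w=(u_0,u_1,\dots)$ in $\mathbf U$. Its cost and reward are
$$C(w):=\sum_t\gamma^{-t}u_t,\qquad R(w):=\sum_t\delta^tr(u_t).\tag{1}$$
They are at most $\bar x:=\bar u/(1-\gamma^{-1})$ and $\bar v:=r(\bar u)/(1-\delta)$, respectively. The plan is feasible from $x$ iff $C(w)\le x$. Hence
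$$V(x)=\max\{R(w):C(w)\le x\},\qquad I(v)=\min\{C(w):R(w)\ge v\},$$
the extrema over infinite plans being attained by compactness. Plans of length $T$ define $V^{(T)}$ and $I^{(T)}$ in the same way. The input iteration of Ref. 1, started from $V^{(0)}=0$, reads
$$I^{(T+1)}(v)=\min_{u\in\mathbf U}\{u+\gamma^{-1}I^{(T)}(\delta^{-1}(v-r(u)))\}.\tag{2}$$

A plan *dominates* another of the same length if it costs no more and earns no less, and is strictly better in one respect. An undominated plan is *efficient*. The number $N_T$ of finite values of $I^{(T)}$ is the number of pairs $(C,R)$ of efficient plans of length $T$. Likewise, the sets
$$\operatorname{range}I=\{x:I(V(x))=x\},\qquad\operatorname{range}V=\{v:V(I(v))=v\}$$
consist of the costs and of the rewards of the efficient infinite plans. The value $+\infty$ of $I$ is disregarded.

The upper bound will be proved for a wider class, which allows switching costs and seasonal menus.

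**Assumption 2.2. Finite Network.** The set $\mathbf U$ is the arc set of a finite directed graph with $q$ nodes and at least one cycle; loops and parallel arcs are allowed. Each arc has a real cost $c(u)$ and a real reward $r(u)$. Also, $\gamma>1$ and $0<\delta<1$.

Plans are now walks, and $c(u_t)$ replaces $u_t$ in $C(w)$. Two finite plans are compared only if they have the same length and the same end nodes. We let $N_T$ be the number of efficient pairs $(C,R)$, summed over all choices of end nodes. This also bounds the size of the Pareto set when the last node is free. Assumption 2.1 is a special case, with $q=1$.

The *dual program* has the data
$$(c^*,r^*,\gamma^*,\delta^*):=(-r,-c,1/\delta,1/\gamma).$$
It has the same efficient plans, and $\gamma^*\delta^*=1/(\gamma\delta)$. Under Assumption 2.1 we add constants, so that the dual controls are $r(\bar u)-r(u)$ and their rewards are $\bar u-u$. The dual then satisfies Assumption 2.1, and
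$$\operatorname{range}I^*=\bar v-\operatorname{range}V,\qquad\operatorname{range}V^*=\bar x-\operatorname{range}I.$$
Thus statements about $\gamma\delta>1$ follow from those about $\gamma\delta<1$.

To dispose of ties, order $\mathbf U$. Call a finite plan *canonical* if it is efficient and is lexicographically first among the plans with its length, end nodes, cost, and reward. There are $N_T$ canonical plans of length $T$. Of two distinct canonical plans with the same length and end nodes, one has both a strictly larger cost and a strictly larger reward.

Every block of consecutive controls in a canonical plan is canonical. Otherwise, replacing the block would improve the whole plan, or give an equivalent and lexicographically earlier one. Let $\Sigma$ be the set of infinite plans all of whose finite blocks are canonical, and let $\Sigma_T$ be the set of their initial blocks of length $T$.

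## 3. Growth of the Input Iterates

Logarithms are to base 2, and $H$ denotes Shannon entropy. We first replace the counting problem by one about a stationary process.

**Proposition 3.1.** Under Assumption 2.2, the limit $\rho:=\lim N_T^{1/T}$ exists and equals $\lim|\Sigma_T|^{1/T}$. With $h:=\log\rho$, there is a stationary ergodic process $\xi=(\xi_0,\xi_1,\dots)$ with paths in $\Sigma$ such that
$$H(\xi_0,\dots,\xi_{T-1})\ge hT,\qquad\text{for all }T.\tag{3}$$

**Proof.** The limit exists because $1\le N_{S+T}\le N_SN_T$. By König's lemma, $\Sigma$ is nonempty, and for each $T$ there is an $\ell$ such that every canonical plan of length at least $T+\ell$ begins with a member of $\Sigma_T$. Hence
$$N_{jT+\ell}\le|\Sigma_T|^j|\mathbf U|^\ell,\qquad\text{for all }j,$$
and so $\rho^T\le|\Sigma_T|\le N_T$.

Thus $\Sigma$ is a subshift of topological entropy $h$. Every subshift on a finite alphabet carries an ergodic invariant measure whose entropy equals the topological entropy (Ref. 13, Chapter 8). Let $\xi$ have this law. Its entropy is the infimum of $H(\xi_0,\dots,\xi_{T-1})/T$, which gives (3). □

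Next, we locate entropy by scale, as in Ref. 14. Put
$$\phi(a):=-a\log a,\qquad\beta(a):=\phi(a)+\phi(1-a).$$
For a bounded real random variable $X$ with law $\nu$, an integer $k$, and $s:=2^{-k}$, define
$$H_k(X):=\frac1s\int\phi(\nu[y,y+s))\,dy,$$
$$e_k(X):=\frac1{2s}\int\min\{\nu[y-s,y),\nu[y,y+s)\}\,dy.$$
The first quantity is the entropy of the cell containing $X$ in a grid of mesh $s$, averaged over translations of the grid. If $X$ takes finitely many values, it equals $H(X)$ for large $k$. The second quantity is concave in $\nu$ and lies in $[0,1/2]$.

Writing $a:=\nu[y-s,y)$ and $b:=\nu[y,y+s)$, we have
$$H_k(X)-H_{k-1}(X)=\int\beta\Big(\frac{\min\{a,b\}}{a+b}\Big)\frac{a+b}{2s}\,dy.$$
Here $(a+b)\,dy/2s$ is a probability measure. Since $\beta$ is concave and $\beta(t)\ge2t$ on $[0,1/2]$,
$$2e_k(X)\le H_k(X)-H_{k-1}(X)\le\beta(e_k(X))\le1.\tag{4}$$

**Lemma 3.1.** Let $X$ take finitely many values.

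(i) Suppose that $e_k(X)\ge\epsilon$, where $0<\epsilon<1$. Then there are weights $\pi(x,x')\ge0$, of total at least $\epsilon/2$, on pairs with $\epsilon s<x'-x<2s$, such that the two marginals of $\pi$ add up to a measure not exceeding $\nu$.

(ii) Suppose that every value of $X$ is a subset sum of $n$ fixed real numbers. If $J\ge1$ is an integer and $e_k(X)<2^{-J}$ for all $k>k_0$, then
$$H(X)-H_{k_0}(X)\le\eta_Jn,\qquad\eta_J:=8\sum_{j\ge J}(2j+3)\beta(2^{-j}).$$
Note that $\eta_J\to0$ as $J\to\infty$.

**Proof.** (i) Replacing $[y,y+s)$ by $[y+\epsilon s,y+s)$ in the definition of $e_k$ lowers it by at most $\epsilon/2$. Hence, for some $y_0$,
$$\sum_{y\in y_0+2s\mathbb Z}\min\{\nu[y-s,y),\nu[y+\epsilon s,y+s)\}\ge\epsilon/2.$$
The intervals in this sum are disjoint. For each $y$, pair the indicated amount of mass in the left interval with the same amount in the right interval.

(ii) We claim that, for every integer $j\ge1$,
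$$\#\{k:e_k(X)\ge2^{-j}\}\le8(2j+1)n.\tag{5}$$
Take independent copies $X_{il}$ of $X$, and let
$$S:=\sum_{i=0}^j\sum_{l=1}^{2^j}2^iX_{il}.$$
This is a combination of the $n$ given numbers with integer coefficients in $[0,2^{2j+1})$. Therefore $H(S)\le(2j+1)n$.

Fix $k$ with $e_k(X)\ge2^{-j}$. Call a law *split* if it is a mixture of uniform laws on two points whose distance lies in $[s,2s)$. Such a two-point law has $e_{k-1}\ge1/8$, and so does every split law, by concavity. The convolution of a split law with any finitely supported law is split.

Apply (i) with $\epsilon=2^{-j}$. For each pair, there is exactly one $i\in\{0,\dots,j\}$ with $s\le2^i(x'-x)<2s$. Hence the law of $2^iX$ is a mixture in which a split law has some weight $a_i$, where $\sum_ia_i\ge2^{-j}$. In the law of $S$, a split law then has weight
$$1-\prod_i(1-a_i)^{2^j}\ge1-\exp(-1)>1/2.$$
It follows that $e_{k-1}(S)\ge1/16$. By (4), $\sum_k2e_k(S)\le H(S)$, and (5) follows.

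Finally, for $j\ge J$, at most $8(2j+3)n$ indices $k$ satisfy $2^{-j-1}\le e_k(X)<2^{-j}$. By (4), each contributes at most $\beta(2^{-j})$ to $H(X)-H_{k_0}(X)$, while indices with $e_k(X)=0$ contribute nothing. Summing over $j$ proves (ii). □

We apply the lemma to the cost of $\xi$. Assign a constant to each ordered pair of nodes, and let $X_T$ be $C(\xi_0,\dots,\xi_{T-1})$ plus the constant belonging to the end nodes of this block. Costs are bounded, so the constants can be chosen, independently of $T$, so far apart that values within distance 2 have the same end nodes. If $q=1$, take the constant to be zero.

Then $X_T$ determines the block, so $H(X_T)\ge hT$. Each value of $X_T$ is a subset sum of $|\mathbf U|T+q^2$ fixed numbers. Put
$$k(T):=\lceil T\log\gamma\rceil.$$
The next proposition says that almost all the entropy of $X_T$ is visible at the scale $\gamma^{-T}$.

**Proposition 3.2.** Under Assumption 2.2, if $\gamma\delta<1$, then
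$$\liminf_{T\to\infty}T^{-1}H_{k(T)}(X_T)\ge h.$$

**Proof.** Suppose not. Then $h>0$, and there is a $\theta>0$ such that
$$H(X_T)-H_{k(T)}(X_T)\ge\theta T,\qquad\text{for infinitely many }T.\tag{6}$$
Fix $J$ with $|\mathbf U|\eta_J<\theta$, and put $\epsilon:=2^{-J}$. We shall find a path in $\Sigma$ on which many small savings pay for one purchase of greater reward.

(a) *A basic exchange.* By (3), for some length, more than $q^2$ blocks have positive probability. Two of them, $z$ and $z'$, have the same end nodes, and we may label them so that
$$A:=C(z')-C(z)>0,\qquad B:=R(z')-R(z)>0.$$
By ergodicity and stationarity, there is an integer $L$ such that, for every $t\ge0$,
$$\Pr\{\text{both }z\text{ and }z'\text{ occur in }\xi\text{ with starting times in }[t,t+L]\}>1-\epsilon/8.\tag{7}$$
Put $\kappa:=\epsilon A\gamma^{-L-1}/2$.

(b) *Small savings.* We claim that, for every integer $G\ge0$, there are integers $T\ge1$ and $p\ge T+G$, and a set $W$ of plans of length $T$, with the following properties. First,
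$$\Pr\{(\xi_0,\dots,\xi_{T-1})\in W\}\ge\epsilon/4.$$
Second, each $w'\in W$ has a partner $w$, of the same length and end nodes, with
$$C(w')-C(w)\ge\kappa\gamma^{-p},\qquad R(w')-R(w)\le B\delta^p.\tag{8}$$

Let $G'$ be a positive integer. If $e_k(X_T)<\epsilon$ for all $k>k(T)+G'$, then (4) and Lemma 3.1(ii) give
$$H(X_T)-H_{k(T)}(X_T)\le G'+\eta_J(|\mathbf U|T+q^2).$$
For large $T$, this is incompatible with (6). Hence there are $T$ and $k>k(T)+G'$ with $e_k(X_T)\ge\epsilon$. With $s=2^{-k}$, define the integer $p$ by
$$A\gamma^{-p-L-1}<2s\le A\gamma^{-p-L}.$$
Since $s<2^{-G'}\gamma^{-T}$, we have $p\ge T+G$ if $G'$ was chosen large enough.

Lemma 3.1(i) supplies weighted pairs $(w,w')$ of canonical plans, of total weight at least $\epsilon/2$. The two plans of a pair have the same end nodes, and
$$\kappa\gamma^{-p}<C(w')-C(w)<A\gamma^{-p-L}.$$
Call a pair *bad* if $R(w')-R(w)>B\delta^p$.

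Suppose that a member of $\Sigma$ begins with the first plan $w$ of a bad pair. Then $z'$ cannot start in it at any time $t\in[p,p+L]$. If it did, we could replace $w$ by $w'$ and that occurrence of $z'$ by $z$; the two blocks are disjoint because $p\ge T$. The cost would change by less than $A\gamma^{-p-L}-A\gamma^{-t}\le0$, and the reward by more than $B\delta^p-B\delta^t\ge0$. A finite block of a member of $\Sigma$ would then be dominated.

The first marginal of the weights is at most the law of $(\xi_0,\dots,\xi_{T-1})$. By (7), therefore, the bad pairs have total weight less than $\epsilon/8$. The second plans $w'$ of the remaining pairs form the required set $W$.

(c) *Pooling the savings.* Since $\gamma\delta<1$, we can choose a positive integer $D$ such that
$$K:=\lceil A\gamma^D/\kappa\rceil\quad\text{satisfies}\quad K\delta^D<\delta^L.\tag{9}$$
Put $M:=\lceil8K/\epsilon\rceil$ and $p_0:=D$. Apply (b) repeatedly to obtain $(T_i,p_i,W_i)$, $i=1,\dots,M$, with $p_i\ge T_i+p_{i-1}$. Let $\tau:=p_M$. The time windows
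$$[\tau-p_i,\ \tau-p_i+T_i),\qquad i=1,\dots,M,$$
are disjoint and lie in $[0,\tau-D)$.

Let $Z$ count the indices $i$ for which the block of $\xi$ in the $i$th window belongs to $W_i$. By stationarity,
$$\epsilon M/4\le\mathbb EZ\le K+M\Pr\{Z\ge K\},$$
so $\Pr\{Z\ge K\}\ge\epsilon/8$. In view of (7), some path in $\Sigma$ has $Z\ge K$ and also contains $z$ starting at a time in $[\tau-D,\tau-D+L]$.

On this path, replace that occurrence of $z$ by $z'$, and replace $K$ of the counted blocks by their partners. By (8), each of the latter replacements saves at least $\kappa\gamma^{-\tau}$ and loses at most $B\delta^\tau$. By (9), the total change of cost is at most
$$A\gamma^{D-\tau}-K\kappa\gamma^{-\tau}\le0,$$
and the total change of reward is at least
$$B\delta^{\tau-D+L}-KB\delta^\tau=B\delta^{\tau-D}(\delta^L-K\delta^D)>0.$$
A finite block of a member of $\Sigma$ is thus dominated, a contradiction. □

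The upper bound is now immediate.

**Theorem 3.1. Upper Bound.** Under Assumption 2.2, if $\gamma\delta\ne1$, then
$$\rho=\lim_{T\to\infty}N_T^{1/T}\le\min\{\gamma,1/\delta\}.$$

**Proof.** By duality, assume $\gamma\delta<1$, so that the minimum is $\gamma$. The variables $X_T$ are uniformly bounded. Hence $H_{k(T)}(X_T)\le T\log\gamma+O(1)$, and Proposition 3.2 gives $h\le\log\gamma$. □

We turn to (R), using two published facts. The law of a bounded real random variable $Z$ has *exact dimension* $d$ if
$$\lim_{s\downarrow0}\frac{\log\Pr\{|Z-y|\le s\}}{\log s}=d$$
for almost every $y$ with respect to that law. In this case $H_k(Z)/k\to d$, and every set carrying the law has Hausdorff dimension at least $d$ (Ref. 15). Clearly, the law has no atoms if $d>0$.

The second fact is a special case of a theorem of Feng and Hu (Ref. 16, Theorem 2.8). Let $\xi$ be a stationary ergodic process on a finite alphabet, let $g$ be a real function on the alphabet, and let $0<\lambda<1$. Put
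$$Z:=\sum_{t\ge0}\lambda^tg(\xi_t),\qquad Z':=\sum_{t\ge0}\lambda^tg(\xi_{t+1}).$$
Then the law of $Z$ has an exact dimension $d_Z$, and
$$d_Z\log(1/\lambda)=H(\xi_0\mid Z')-H(\xi_0\mid Z).\tag{10}$$

**Theorem 3.2. Dimension Formula.** Under Assumption 2.1, if $\gamma\delta\ne1$, then
$$\dim\operatorname{range}I=\frac{\log\rho}{\log\gamma},\qquad\dim\operatorname{range}V=\frac{\log\rho}{\log(1/\delta)},$$
where $\dim$ may be either the Hausdorff or the box dimension.

**Proof.** By duality, assume $\gamma\delta<1$. The first $T$ controls of an efficient infinite plan form an efficient plan. Hence $\operatorname{range}I$ is covered by $N_T$ intervals of length $\gamma^{-T}\bar x$, and $\operatorname{range}V$ by $N_T$ intervals of length $\delta^T\bar v$. This bounds the upper box dimensions from above. It remains to bound the Hausdorff dimensions from below, and we may assume $h>0$. We use two observations.

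(a) No infinite plan has both a smaller cost and a larger reward than a member of $\Sigma$. Otherwise, the same would hold for long initial blocks.

(b) If an infinite plan $w$ dominates a member of $\Sigma$, then it has the same cost or the same reward as that member, and it is eventually constant. The first assertion follows from (a). If $w$ were not eventually constant, it would contain arbitrarily late controls above $0$ and arbitrarily late controls below $\bar u$. Lowering one of the former if the costs agree, or raising one of the latter if the rewards agree, would contradict (a).

Let $X:=C(\xi)$ and $Y:=R(\xi)$, and define $X'$ and $Y'$ likewise from the shifted process. The difference $|X-X_T|$ is at most a fixed multiple of $2^{-k(T)}$, so $H_{k(T)}(X)-H_{k(T)}(X_T)$ is bounded. Proposition 3.2 therefore gives
$$d_X\log\gamma\ge h>0.$$

In particular, $X$ has no atoms. There are only countably many eventually constant plans, so $\xi$ lies almost surely in the set $\Sigma'$ of members of $\Sigma$ that are not eventually constant. By (b), no member of $\Sigma'$ dominates another. Thus, on $\Sigma'$, cost and reward are strictly increasing functions of each other. Consequently, $X$ and $Y$ generate the same $\sigma$-field up to null sets, and so do $X'$ and $Y'$. By (10),
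$$d_Y\log(1/\delta)=d_X\log\gamma\ge h.$$

Hence $Y$ has no atoms either, and (b) shows that $\xi$ is almost surely efficient. The sets $\operatorname{range}I$ and $\operatorname{range}V$ therefore carry the laws of $X$ and $Y$, which gives the lower bounds. □

If $\gamma\delta<1$, Theorems 3.1 and 3.2 show that $\operatorname{range}V$ has box dimension less than 1. Its closure is then a null set, so $V$ increases only by jumps. If $\gamma\delta>1$, the same is true of $I$. A second consequence is that rounding cannot improve the exponent of exact input iteration.

**Corollary 3.1.** Let Assumption 2.1 hold with $\gamma\delta\ne1$, and put $d:=\log\rho/\log(1/\delta)$. As $\epsilon\downarrow0$, iteration (2) yields a step function uniformly within $\epsilon$ of $V$ in at most $\epsilon^{-d+o(1)}$ arithmetic operations and comparisons. Every function uniformly within $\epsilon$ of $V$ takes at least $\epsilon^{-d+o(1)}$ values.

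**Proof.** The sorted list of efficient pairs describes both $I^{(T)}$ and $V^{(T)}$. One step of (2) merges $|\mathbf U|$ affine images of this list and deletes dominated pairs. For a fixed menu, this takes $O(N_T)$ operations. Since $0\le V-V^{(T)}\le\delta^T\bar v$, we may stop at the first $T$ with $\delta^T\bar v\le\epsilon$, after at most $\rho^{T+o(T)}=\epsilon^{-d+o(1)}$ operations. The lower bound holds because $\operatorname{range}V$ has box dimension $d$. □

We now determine $\rho$. Recall the greedy expansion (Ref. 17): if $m$ is an integer with $m\ge\gamma-1$, then every $y\in[0,m/(\gamma-1)]$ can be written as
$$y=\sum_{j\ge1}b_j\gamma^{-j},\qquad b_j\in\{0,\dots,m\}.\tag{11}$$
Indeed, the map $y\mapsto\gamma y-\min\{m,\lfloor\gamma y\rfloor\}$ sends this interval into itself.

**Theorem 3.3. Exact Rate.** Let Assumption 2.1 hold, with $\gamma\delta\ne1$ and $\min\{\gamma,1/\delta\}\le2$. Then
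$$\rho=\min\{\gamma,1/\delta\}.$$
Moreover:

(i) if $\gamma\delta<1$, then $I(V(x))=x$ for all $x\in[0,\bar x]$, while $V(I(v))=v$ holds on a set of dimension exactly $\log\gamma/\log(1/\delta)$;

(ii) if $\gamma\delta>1$, then $V(I(v))=v$ for all $v\in[0,\bar v]$, while $I(V(x))=x$ holds on a set of dimension exactly $\log(1/\delta)/\log\gamma$.

**Proof.** By duality, assume $\gamma\delta<1$, so that $\gamma\le2$. By (11), there are $b_j\in\{0,1\}$ with $\sum_{j\ge1}b_j\gamma^{-j}=1$.

Let $0\le x<x'\le\bar x$, and let $w$ attain $V(x)$. Some control of $w$ is less than $\bar u$. Suppose that there is a last such control, $u$ at time $t$. Raise it to $\bar u$, and lower the control at time $t+j$ from $\bar u$ to $u$ whenever $b_j=1$. The cost is unchanged, and the reward increases by
$$\delta^t\big(r(\bar u)-r(u)\big)\Big(1-\sum_{j\ge1}b_j\delta^j\Big),$$
which is positive because $\delta<1/\gamma$. This contradicts the choice of $w$.

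Hence $w$ has arbitrarily late controls less than $\bar u$. Raising a sufficiently late one keeps the cost below $x'$, so $V(x')>V(x)$. Thus $V$ is strictly increasing on $[0,\bar x]$, and $\operatorname{range}I=[0,\bar x]$. The remaining assertions follow from Theorem 3.2. □

**Remark 3.1.** With two controls we have $\rho\le2$, so the restriction in Theorem 3.3 cannot be dropped. The bound of Theorem 3.1 is nevertheless attained for every $\gamma$ and $\delta$ with $\gamma\delta\ne1$. Take the self-dual menu $\mathbf U=\{0,\dots,m\}$, with $r(u)=u$ and $m+1\ge\min\{\gamma,1/\delta\}$. In the preceding proof, use (11) with digits up to $m$, raise $u$ by 1, and lower the control at time $t+j$ by $b_j$.

## 4. Example

The example of Ref. 1 has $r(u)=u^\alpha$, with $0<\alpha<1$. Restrict it to any finite menu as in Assumption 2.1, and let $\gamma\in(1,2]$ be rational. Theorem 3.3 covers every $\delta$ except $1/\gamma$, and the following proposition covers that value.

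**Proposition 4.1.** Let Assumption 2.1 hold, with $\gamma\in(1,2]$ rational and $\gamma\delta=1$. Let $\hat r$ be the piecewise linear interpolant of $r$, and suppose that its successive slopes are strictly decreasing. Then $\rho=2$, and
$$V(x)=F(x):=\frac{\hat r((1-\delta)x)}{1-\delta},\qquad0\le x\le\bar x.$$

**Proof.** By Jensen's inequality, every infinite plan satisfies $R(w)\le F(C(w))$. Equality holds iff all its controls belong to one pair of neighboring points of $\mathbf U$; call such a plan *simple*. By (11) with $m=1$, every $x\in[0,\bar x]$ is the cost of a simple plan. Since $F$ is continuous and strictly increasing, $V=F$, and the simple plans are efficient.

Any other plan has positive cost and lies below the graph of $F$. Some simple plan therefore has both a smaller cost and a larger reward, and the same is true of long initial blocks. Hence every member of $\Sigma$ is simple, and $|\Sigma_T|\le|\mathbf U|2^T$.

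Conversely, the $2^T$ plans of length $T$ on two neighboring controls are initial blocks of simple plans, so they are efficient. Their costs are distinct, because a rational $\gamma>1$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. Thus $N_T\ge2^T$, and Proposition 3.1 gives $\rho=2$. □

For instance, let savings earn 5 percent, so that $\gamma=1.05$. The following values, rounded where necessary, hold for every finite menu and every $\alpha\in(0,1)$. The last column gives the exponent of $1/\epsilon$ in the size of the iterate for which $\delta^T\bar v\approx\epsilon$.

| $1/\delta$ | $\rho$ | $\dim\operatorname{range}I$ | $\dim\operatorname{range}V$ | $\log\rho/\log(1/\delta)$ |
|---|---|---|---|---|
| 1.02 | 1.02 | 0.406 | 1 | 1 |
| 1.05 | 2 | 1 | 1 | 14.2 |
| 1.10 | 1.05 | 1 | 0.512 | 0.512 |

When the two rates agree, the limit $I$ is piecewise linear and the iterates are at their largest. When they differ, $I$ is singular, but the iterates grow only at the smaller rate.

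These statements are asymptotic, and our proof gives no estimate of the term $o(T)$ in the exponent. No estimate can be uniform in $\delta$. With two controls, $\gamma=1.05$, and $T$ fixed, all $2^T$ plans are efficient and have distinct costs at $\delta=1/\gamma$. By continuity, they remain so for all nearby $\delta$.
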